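# A short convergence proof for Tang's inertial algorithms for the split common null point problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (J. Inequal. Appl. 2019:17) proposed two inertial self-adaptive algorithms for a consistent split common null point problem between a Hilbert space and a Banach space. We give short, self-contained proofs that the first converges weakly to a solution and the second converges strongly to the minimum-norm solution. We assume Tang's conditions together with $\inf_n\rho_n(4-\rho_n)>0$ on the step parameters. This condition is used in the original proofs but omitted from the statements, and we show that both statements are false without it. Our proof of strong convergence rests on an exact identity and the weak lower semicontinuity of the norm. It needs no preliminary boundedness estimate, no variational characterization of the projection and no distinction of cases. The Banach space need only be reflexive, strictly convex and smooth.

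**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** Split common null point problem; Inertial algorithm; Self-adaptive step size; Metric resolvent; Minimum-norm solution

## 1 Introduction

Byrne, Censor, Gibali and Reich [1] introduced the split common null point problem in Hilbert spaces, and Takahashi [2] carried it over to Banach spaces. We consider the following version. Let $H$ be a Hilbert space, $E$ a Banach space, $A:H\to2^H$ and $B:E\to2^{E^*}$ maximal monotone operators, and $T:H\to E$ a bounded linear operator. The task is to find a point of

$$\Omega=\{p\in H:\ 0\in Ap,\ 0\in B(Tp)\}.\tag{1.1}$$

When $E$ is a Hilbert space, the method of [1] is

$$x_{n+1}=J_r^A\big(x_n-\lambda T^*(I-J_r^B)Tx_n\big),$$

where the admissible values of $\lambda$ depend on $\|T\|$. For related split problems, López et al. [3] and Moudafi and Thakur [4] removed this dependence by computing the step size from the current iterate. Tang [5] combined such a step size, scaled by a parameter $\rho_n\in(0,4)$, with the extrapolation

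$$w_n=x_n+\alpha_n(x_n-x_{n-1})$$

of Alvarez and Attouch [6]. The main results of [5] are a weak and a strong convergence theorem (Theorems 3.4 and 3.7 there) for uniformly convex, 2-uniformly smooth $E$.

The strong convergence theorem is the harder one, because the distance from $x_n$ to the limit $z$ need not decrease. The proofs of such theorems that we know first show that the iterates are bounded. They then derive a recursion whose error term contains an inner product such as $\langle z,z-x_{n+1}\rangle$, and control it by the variational characterization of $z$, using one of three devices.

- Tang [5] distinguishes two cases and applies the lemmas of Maingé [7] and Xu [8]. The two-case argument remains in use; see Tang and Zhang [9] and Colao and Foglia [10].
- Saejung and Yotkaew [11] moved the case distinction into a lemma on real sequences. Barros et al. [12] recently used a lemma of a similar kind in $\mathbb R^n$.
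- One can divide the descent term by the anchoring parameter, include it in the error term, show that the upper limit of the result is finite, and examine a subsequence attaining it; see, e.g., Yao et al. [13]. This approach is the closest to ours.

This suggests the following question.

**Question 1.1** Can Tang's theorems be proved directly, without the boundedness step, the variational characterization of $z$, or a lemma on nonmonotone sequences?

We show that they can. We borrow the rescaling of the descent term from the third device, but we keep a negative quadratic term that [5, (3.13)] discards. The error term then has the form

$$\|z\|^2-\big(\text{squared norm}+\text{large weight}\times\text{residual}\big).$$

The bracket is a penalized form of the minimum-norm problem. Wherever it is bounded, the iterates are automatically bounded and their residuals vanish, so its lower limit is at least $\|z\|^2$. This last argument is the classical one for Tikhonov regularization (see, e.g., [14]).

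The other ingredients are known, and we reprove them in a few lines each. They are the step-size computation of [3–5], the treatment of small perturbations by quasi-Fejér monotonicity [15], Opial's argument [16], and the simplest case of Xu's lemma [8].

One correction to [5] is unavoidable. Its statements require only $0<\rho_n<4$, and in that form they are false (Example 5.1). Its proofs use

$$\inf_n\rho_n(4-\rho_n)>0,\tag{1.2}$$

tacitly after (3.9) there and explicitly in Case I of Theorem 3.7. We prove both theorems in full with (1.2) included, and under somewhat weaker hypotheses.

Section 2 recalls what we need about resolvents. Section 3 contains the algorithms and the proofs. Section 4 treats split minimization, and Section 5 gives examples concerning the parameters.

## 2 Preliminaries

All spaces are real, and $\rightharpoonup$ denotes weak convergence. Let $X$ be a reflexive, strictly convex and smooth Banach space. Its duality mapping $J:X\to X^*$ is single-valued and satisfies $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$.

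Let $M:X\to2^{X^*}$ be maximal monotone and let $\mu>0$. By the theorem of Browder and Rockafellar [17, 18], for each $x\in X$ there is exactly one point $Qx$ such that

$$J(x-Qx)\in\mu M(Qx).$$

The mapping $Q=Q_\mu^M$ is the *metric resolvent* of $M$. In a Hilbert space it is $J_\mu^M=(I+\mu M)^{-1}$. We need this theorem only to define the algorithms.

If $0\in Mq$, monotonicity gives $\langle Qx-q,J(x-Qx)\rangle\ge0$. Therefore

$$\langle x-q,J(x-Qx)\rangle\ge\|x-Qx\|^2,\qquad\text{and so}\qquad\|x-Qx\|\le\|x-q\|.\tag{2.1}$$

In a Hilbert space, expanding $\|(x-q)-(x-Qx)\|^2$ and using (2.1) gives

$$\|Qx-q\|^2+\|x-Qx\|^2\le\|x-q\|^2.\tag{2.2}$$

The next lemma is standard.

**Lemma 2.1** *The set $M^{-1}(0)$ is closed and convex. If $x_k\rightharpoonup x$ and $\|x_k-Qx_k\|\to0$, then $0\in Mx$.*

*Proof* By maximality, $0\in Mx$ if and only if $\langle x-a,a^*\rangle\le0$ whenever $a^*\in Ma$. This proves the first assertion. For the second, let $k\to\infty$ in

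$$\langle Qx_k-a,\ J(x_k-Qx_k)-\mu a^*\rangle\ge0,$$

noting that $Qx_k\rightharpoonup x$ and $\|J(x_k-Qx_k)\|\to0$. □

## 3 Main results

From now on, $H$ is a Hilbert space and $E$ is a reflexive, strictly convex and smooth Banach space with duality mapping $J$. Every uniformly convex, 2-uniformly smooth space qualifies. The operators $A,B,T$ are as in (1.1), the numbers $r,\mu>0$ are fixed, and $\Omega\ne\emptyset$. By Lemma 2.1, $\Omega$ is closed and convex, so it has a unique element $P_\Omega(0)$ of minimum norm.

### 3.1 Algorithms

Take $x_0,x_1\in H$ and sequences $\epsilon_n>0$ and $\rho_n\in(0,4)$. At step $n\ge1$, choose $\alpha_n\ge0$ so that

$$w_n=x_n+\alpha_n(x_n-x_{n-1})\quad\text{satisfies}\quad\|w_n-x_n\|\le\epsilon_n.\tag{3.1}$$

Every $\alpha_n$ allowed in [5] has this property. Then compute

$$e_n=Tw_n-Q_\mu^BTw_n,\qquad g_n=T^*Je_n,\qquad N_n=\|g_n\|^2+\|w_n-J_r^Aw_n\|^2,$$

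$$\lambda_n=\frac{\rho_n\|e_n\|^2}{2N_n},\qquad v_n=w_n-\lambda_ng_n,\qquad u_n=J_r^Av_n.$$

This is the step size of [5], where $\frac12\|e_n\|^2$ and $g_n$ are written $f(w_n)$ and $F(w_n)$. For $p\in\Omega$, (2.1) gives

$$\langle w_n-p,g_n\rangle\ge\|e_n\|^2,\qquad N_n\le(\|T\|^4+1)\|w_n-p\|^2.\tag{3.2}$$

In particular, $N_n=0$ forces $e_n=0$. In that event we read $0/0$ as $0$.

**Algorithm 3.1** Set $x_{n+1}=u_n$.

**Algorithm 3.2** Given $\beta_n,\gamma_n>0$ with $\beta_n+\gamma_n\le1$, set

$$x_{n+1}=(1-\beta_n-\gamma_n)w_n+\beta_nu_n.$$

The convergence theorems concern the infinite sequences so generated. The stopping test of [5] is discussed in Remark 3.5.

### 3.2 Weak convergence analysis for Algorithm 3.1

One lemma serves both algorithms. Put

$$\sigma_n=\frac{\rho_n(4-\rho_n)}4\in(0,1],\qquad d_n=\frac{\|e_n\|^4}{N_n}+\|v_n-u_n\|^2.$$

**Lemma 3.1** *Let $t_n\in[0,1]$ and $y_n=(1-t_n)w_n+t_nu_n$.*

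(a) *For every $p\in\Omega$, we have $\|y_n-p\|^2\le\|w_n-p\|^2-t_n\sigma_nd_n$.*

(b) *If $d_n\to0$ and $y_n\rightharpoonup y$ along a subsequence, then $y\in\Omega$.*

*Proof* (a) By (2.2) and (3.2),

$$\begin{aligned}\|u_n-p\|^2+\|v_n-u_n\|^2&\le\|v_n-p\|^2\\&\le\|w_n-p\|^2-2\lambda_n\|e_n\|^2+\lambda_n^2N_n\\&=\|w_n-p\|^2-\sigma_n\|e_n\|^4/N_n.\end{aligned}$$

Since $\sigma_n\le1$, this gives $\|u_n-p\|^2\le\|w_n-p\|^2-\sigma_nd_n$. Now use the convexity of $\|\cdot-p\|^2$.

(b) All limits are taken along the subsequence. We have

$$\|v_n-u_n\|^2\le d_n,\qquad\|w_n-v_n\|^2\le\lambda_n^2N_n\le4d_n.$$

Since $y_n$ lies between $w_n$ and $u_n$, it follows that $w_n\rightharpoonup y$ and $v_n\rightharpoonup y$. Lemma 2.1, applied to $v_n$, gives $0\in Ay$. By (3.2), $N_n$ is bounded, so $\|e_n\|^4\le N_nd_n\to0$. Lemma 2.1, applied to $Tw_n\rightharpoonup Ty$, gives $0\in B(Ty)$. □

**Theorem 3.2** *Under the standing assumptions of this section, suppose that $\sum_n\epsilon_n<\infty$ and $\inf_n\rho_n(4-\rho_n)>0$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

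*Proof* Apply Lemma 3.1 with $t_n=1$, so that $y_n=x_{n+1}$. For $p\in\Omega$,

$$\|x_{n+1}-p\|\le\|w_n-p\|\le\|x_n-p\|+\epsilon_n.$$

Thus $\|x_n-p\|+\sum_{k\ge n}\epsilon_k$ is nonincreasing, and $\|x_n-p\|$ and $\|w_n-p\|$ converge to the same limit. By (a), $d_n\to0$. By (b), every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\Omega$.

If $p$ and $q$ are two such points, then

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

### 3.3 Strong convergence analysis for Algorithm 3.2

**Theorem 3.3** *Under the standing assumptions of this section, suppose that*

$$\sum_n\gamma_n=\infty,\qquad\frac{\epsilon_n}{\gamma_n}\to0,\qquad\frac{\gamma_n}{\beta_n\rho_n(4-\rho_n)}\to0.\tag{3.3}$$

*Then the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to $z=P_\Omega(0)$.*

*Proof* Note that $\gamma_n\to0$. Apply Lemma 3.1 with $t_n=\beta_n/(1-\gamma_n)$, so that $x_{n+1}=(1-\gamma_n)y_n$. The identity

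$$\|x_{n+1}-z\|^2=(1-\gamma_n)\|y_n-z\|^2+\gamma_n\|z\|^2-\gamma_n(1-\gamma_n)\|y_n\|^2$$

and (a) give

$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\|w_n-z\|^2+\gamma_n\big(\|z\|^2-s_n\big),\tag{3.4}$$

where

$$s_n=(1-\gamma_n)\|y_n\|^2+\frac{\beta_n\sigma_n}{\gamma_n}\,d_n.$$

*Step 1. We have $\liminf_ns_n\ge\|z\|^2$.* Suppose that $s_n\le c$ along a subsequence. Along it, $y_n$ is bounded, and $d_n\to0$ by (3.3). A further subsequence of $y_n$ converges weakly to some $y$, and $y\in\Omega$ by (b). Minimality of $z$ and weak lower semicontinuity of the norm give $\|z\|^2\le\|y\|^2\le c$.

*Step 2. We have $a_n:=\|x_n-z\|^2\to0$.* By (3.1) and the Cauchy–Schwarz inequality,

$$\|w_n-z\|^2\le(\sqrt{a_n}+\epsilon_n)^2\le(1+\epsilon_n)(a_n+\epsilon_n).$$

Fix $\delta>0$. By (3.3) and Step 1, for all large $n$,

$$(1-\gamma_n)(1+\epsilon_n)\le1-\frac{\gamma_n}2,\qquad\frac{\epsilon_n}{\gamma_n}+\|z\|^2-s_n\le\frac\delta2.$$

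For these $n$, (3.4) yields

$$a_{n+1}-\delta\le\Big(1-\frac{\gamma_n}2\Big)(a_n-\delta).$$

Since $\sum_n\gamma_n=\infty$, iterating this inequality gives $\limsup_na_n\le\delta$. As $\delta$ is arbitrary, $a_n\to0$. □

*Remark 3.4* Theorem 3.2 contains [5, Theorem 3.4] with (1.2) added. In [5, Theorem 3.7] the assumptions include

$$\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\epsilon_n=o(\gamma_n),\qquad\inf_n\beta_n(1-\beta_n-\gamma_n)>0.$$

The last of these implies $\beta_n+\gamma_n<1$ and $\inf_n\beta_n>0$. Together with (1.2), they therefore imply (3.3), so Theorem 3.3 contains that theorem as well. We have used no continuity property of $J$ or $Q_\mu^B$, which is why less is required of $E$.

*Remark 3.5* In [5] both algorithms stop when $x_{n+1}=w_n$. For Algorithm 3.1 this is justified: (a) gives $d_n=0$, so $e_n=0$ and $w_n=v_n=J_r^Aw_n$, whence $w_n\in\Omega$. For Algorithm 3.2 the test does not certify a solution. In the setting of Example 5.1 it is met at $w_n=\beta_n\rho_n/(\beta_n\rho_n+2\gamma_n)\notin\Omega$.

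## 4 Applications

Let $\varphi:H\to(-\infty,\infty]$ and $\psi:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Their subdifferentials are maximal monotone [19], the zeros of these are the minimizers, and the resolvents are the proximal mappings. Taking $A=\partial\varphi$ and $B=\partial\psi$ gives the following result.

**Corollary 4.1** *Let $H,E,T$ be as in Section 3, and suppose that*

$$\Omega=\{p\in\operatorname{argmin}\varphi:\ Tp\in\operatorname{argmin}\psi\}\ne\emptyset.$$

*Run the algorithms with $J_r^A=\operatorname{Prox}_{r\varphi}$ and $Q_\mu^B=\operatorname{Prox}_{\mu\psi}$. If $\sum_n\epsilon_n<\infty$ and (1.2) holds, then Algorithm 3.1 converges weakly to a point of $\Omega$. If (3.3) holds, then Algorithm 3.2 converges strongly to $P_\Omega(0)$.*

## 5 Examples

*Example 5.1 (The condition $0<\rho_n<4$ is not enough)* Let $H=E=\mathbb R$, $T=I$ and $A=0$. Let $B(1)=\mathbb R$ and $B(x)=\emptyset$ for $x\ne1$. Then $\Omega=\{1\}$ and

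$$u_n=w_n+\frac{\rho_n}2(1-w_n).$$

Take $x_0=x_1=0$, $\rho_n=\epsilon_n=4^{-n}$, $\beta_n=\frac12$ and $\gamma_n=\frac1{n+3}$, with any $\alpha_n$ allowed in [5]. All the stated hypotheses of [5, Theorems 3.4 and 3.7] hold. For either algorithm, however,

$$|x_{n+1}|\le|w_n|+\frac{\rho_n}2\le|x_n|+\frac32\,4^{-n}.$$

Hence $|x_n|\le\frac12$ for all $n$, and $x_n$ does not converge to the solution.

Algorithm 3.1 can also fail at the other end of the interval. With $\rho_n=4-4^{-n}$,

$$|x_{n+1}-1|\ge\Big(1-\frac12\,4^{-n}\Big)|x_n-1|-4^{-n},$$

so $|x_n-1|\ge1-\frac16-\frac13=\frac12$ for all $n$.

*Example 5.2* The experiments in [5, Sections 5.2 and 5.3] use

$$\rho_n=3-\frac1{n+1},\qquad\beta_n=\frac{2n-1}{2n+1},\qquad\gamma_n=\frac1{2n+1}.$$

Here $1-\beta_n-\gamma_n\to0$, so these parameters fall outside the hypotheses of [5, Theorem 3.7]. They satisfy (3.3) whenever $\epsilon_n=o(1/n)$, and Theorem 3.3 then applies.

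## 6 Conclusion

With the missing condition (1.2) restored, both convergence theorems of [5] follow from a single lemma about one step of the iteration. Weak convergence follows by Opial's argument. Strong convergence follows from (3.4), where keeping the term $\|y_n\|^2$ replaces the boundedness estimate, the projection inequality and the case analysis.
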